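# The price of forgetting in a compensatory quantile model and application to VaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The compensatory model of Tian and Yang keeps the number of quantile violations within a constant of its target on bounded data, but its forecasts depend on the start date forever. We determine how much coverage must be given up to remove this dependence, for deterministic rules that see the data but no common calendar. Suppose that, after a burn-in of $k$ days, a run disagrees about violations with every older run at frequency $O(k^{-\gamma})$, where $0<\gamma<1$. On every stationary strongly mixing series, the count error $S_n$ then satisfies

$$\limsup_{n\to\infty}\frac{|S_n|}{\log\log n}\ \ge\ \frac{1-1/b}{2\log(1/\gamma)}\qquad\text{almost surely},$$

where $b$ is the denominator of the quantile level ($b=\infty$ for an irrational level). An anchored compensatory model meets this bound, constant included, on every bounded sequence. It has the required forgetting rate on bounded i.i.d. data with a continuous law and on a class of dependent series. The exact law extends to general regular rates slower than $1/k$. At the rate $C/k$ there is a jump on such i.i.d. data: the best count error has order $\log n$ for large $C$, but its mean is at least of order $\sqrt n$ for small $C$.

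## 1. Introduction

A Value at Risk (VaR) forecast is commonly backtested by counting its violations (Kupiec, 1995). Feedback rules control this count without a correct model for the data. Examples include adaptive conformal inference (Gibbs and Candès, 2021), quantile tracking (Angelopoulos et al., 2023, 2024), and the compensatory model (COMM) of Tian and Yang (2021).

Let $\bar q_n$ be a base forecast of the $\alpha$ quantile of $X_n$. Let $\hat\alpha(\boldsymbol X_n)$ be the realized violation frequency, and call $S_n=n[\hat\alpha(\boldsymbol X_n)-\alpha]$ the count error. COMM issues $\bar q_n-\kappa_\alpha(n)[\hat\alpha(\boldsymbol X_{n-1})-\alpha]$. With $\kappa_\alpha(n)=\beta n$ this is, up to a factor $n/(n-1)$ in the correction,

$$q_n=\bar q_n-\beta S_{n-1}.\tag{1.1}$$

For bounded data and base forecasts, Tian and Yang show that $|\hat\alpha(\boldsymbol X_n)-\alpha|=O(1/n)$. This order is optimal because the count is an integer.

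Integrality has a second consequence. Since $S_n\equiv-\alpha n\pmod 1$, two users who start (1.1) $d$ days apart, with the same base forecasts, always differ by at least $\beta\operatorname{dist}(d\alpha,\mathbb Z)$. The rolling base estimators forget the start date after one window. The correction never does, however long the burn-in.

We ask how far the coverage theorem can be improved in this respect. Let $\delta(k)$ be the frequency with which a run, after a burn-in of $k$ days, disagrees with an older run about whether a violation has occurred. Put

$$c_\alpha=\tfrac12(1-1/b)\ \text{ if }\alpha=a/b\text{ in lowest terms},\qquad c_\alpha=\tfrac12\ \text{ if }\alpha\text{ is irrational}.$$

For bounded i.i.d. data with a continuous law, our results give the following answers.

| Forgetting rate $\delta(k)$ | Smallest possible count error |
|---|---|
| no requirement | bounded, attained by COMM |
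| $O(1/\log k)$ | $c_\alpha\log^* n$ (iterated logarithm) |
| $O(k^{-\gamma})$, $0<\gamma<1$ | $c_\alpha\log\log n/\log(1/\gamma)$ |
| $O(k^{-1}\log k)$ | $c_\alpha\log n/\log\log n$ |
| $\le C/k$, $C$ large | order $\log n$ |
| eventually $\le 10^{-7}/k$ | at least order $\sqrt n$ in mean |

Rows two to four are exact almost-sure upper limits, and row five is the order of that upper limit. The lower bounds concern rules whose only input is the observed sample. Users who share a day counter can avoid them (Remark 2.3).

Known lower bounds in online conformal prediction concern other costs of coverage. Gui et al. (2026) show that guaranteeing count error $O(n^\gamma)$, $\gamma\le1/2$, forces order $n^{1-\gamma}$ disagreements with an exactly calibrated oracle on i.i.d. data. Liu (2026) finds the cost of a hard violation quota in terms of prediction-set size. We compare the runs of a rule with one another, and the answer is very different: a disagreement frequency $k^{-\gamma}$ costs only $\log\log n$.

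The closest earlier results come from ergodic theory. The centered ergodic sums of an indicator with mean $\alpha$ can be bounded only if $e^{2\pi\mathrm i\alpha}$ is an eigenvalue of the system (Furstenberg et al., 1973; Petersen, 1973; Halász, 1976). Halász also constructed sets whose sums grow arbitrarily slowly. For point processes, see Aizenman et al. (2001) and Björklund (2026). This obstruction modulo one is the starting point of our lower bounds. To our knowledge, the exact relation between the growth of the sums and the memory of the indicator is new. Our construction synchronizes runs at sliding-window minima, a device borrowed from document fingerprinting (Schleimer et al., 2003).

We prove three theorems. The first gives an anchored version of COMM that forgets at a prescribed rate and retains a coverage bound on every bounded sequence. The second shows that, at the rates slower than $1/k$, no rule improves its leading constant on a stationary strongly mixing series. The third establishes the jump at the rate $1/k$ for i.i.d. data.

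Section 2 contains the model, the theorems and their proofs. Section 3 applies them to the VaR design of Tian and Yang, and Section 4 concludes.

## 2. Forgetting and Coverage in Quantile Estimation

Let $\{X_t\}_{t\in\mathbb Z}$ be a real time series, let $\alpha\in(0,1)$, and put $\theta=\min(\alpha,1-\alpha)$. A *rule* is a sequence of Borel functions $\pi_n:\mathbb R^{n-1}\to\mathbb R$, $n\geq 1$. It may be designed with full knowledge of the law of the series. For $t>u$, the run started after day $u$ has

$$q_t^u=\pi_{t-u}(X_{u+1},\dots,X_{t-1}),\qquad h_t^u=\mathbf 1\{X_t\le q_t^u\},\qquad S_t^u=\sum_{s=u+1}^t(h_s^u-\alpha).$$

We set $S_u^u=0$ and $S_n=S_n^0$. Always,

$$S_t^u\equiv-\alpha(t-u)\pmod 1.\tag{2.1}$$

For a strictly stationary series, the *forgetting rate* of the rule is

$$\delta(k)=\sup_{u\le0}\ \frac1k\sum_{t=k+1}^{2k}P(h_t^0\ne h_t^u).\tag{2.2}$$

We call a day with $h^0_t\neq h^u_t$ a *dispute* between the two runs.

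Rates are described by a *gauge*: a continuous, strictly increasing, unbounded function $g:(0,\infty)\to(0,\infty)$ such that $g(x)/x$ is nonincreasing and $g(x)\le x/2$ for all $x\ge w_1$, for some $w_1$. Define

$$w_{j+1}=g^{-1}(w_j),\qquad g^*(x)=\#\{j\ge1:w_j\le x\}.$$

Then $w_{j+1}\ge2w_j$, and $g^*(x)$ is the number of applications of $g$ needed to bring $x$ below $w_1$. Increasing $w_1$ changes $g^*$ by a bounded amount. The gauges $\log(1+x)$, $x^\gamma$, $x/\log(e+x)$ and $x/2$ have $g^*(n)$ asymptotic to

$$\log^*n,\qquad \frac{\log\log n}{\log(1/\gamma)},\qquad \frac{\log n}{\log\log n},\qquad \log_2n,$$

respectively.

### 2.1. The anchored compensatory model

Let the base forecast $\bar q_t$ be a fixed function of the preceding $W$ observations. During the first $W$ days of a run, it may be any estimate from the shorter sample. Fix $\beta>0$ and a gauge with $w_1\ge\max(W,4/\theta)$.

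The *anchor* $\tau_j(t)$ is the date of the smallest observation among the $\lceil w_j\rceil$ days ending at $t$, with ties resolved by taking the latest date. At the end of day $t$, the run started after day $u$ can compute the first $K=K_t^u=g^*(t-u)$ anchors. Write $\operatorname{fr}$ for the fractional part. Set $A_t^u=0$ if $K=0$, and otherwise

$$A_t^u=\sum_{j=1}^{K-1}\operatorname{fr}\big(\alpha[\tau_{j+1}(t)-\tau_j(t)]\big)+\operatorname{fr}\big(\alpha[u-\tau_K(t)]\big)-\lfloor c_\alpha K\rfloor.\tag{2.3}$$

The *anchored compensatory model* is

$$q_{t+1}^u=\bar q_{t+1}-\beta Z_t^u,\qquad Z_t^u=S_t^u-A_t^u.\tag{2.4}$$

Only differences of dates enter (2.3), so this is a rule. The sum telescopes modulo one, and (2.1) gives

$$Z_t^u\equiv-\alpha[t-\tau_1(t)]\pmod 1\qquad\text{whenever }K_t^u\ge1.\tag{2.5}$$

Thus the fractional part of the state no longer depends on the start date.

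To make the anchors move rarely, we use the condition

$$P\Big(\min_{0\le i\le m}X_i=\min(X_0,X_m)\Big)\le\frac{C_0}{m},\qquad m\ge1.\tag{R}$$

For i.i.d. data with a continuous law, this probability is $2/(m+1)$. Let $\rho(x)=x(\alpha-\mathbf 1\{x\le0\})$ be the pinball loss.

**Theorem 2.1.** *Suppose that $|X_t|\le L$ and $|\bar q_t|\le L$ for all $t$. The anchored model has the following properties.*

*(i) On every such sequence and for every $n\geq1$,*

$$|\hat\alpha(\boldsymbol X_n)-\alpha|\le\frac{2L/\beta+2+c_\alpha g^*(n)}{n}.$$

*(ii) If the series is strictly stationary and satisfies (R), then*

$$\delta(k)\le\frac{C_1+2+8C_0}{g(k)}\qquad\text{for all }k\ge w_1,$$

*where $C_1=2L/\beta+3+2\sum_{j\ge1}(C_0\,j\,2^{1-j})^{1/2}$.*

*(iii) Under the assumptions of (ii),*

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n\big[\rho(X_t-q_t^0)-\rho(X_t-\bar q_t)\big]\le\frac{\beta\alpha(1-\alpha)}2+7\beta C_1\sqrt{C_0/w_1}.$$

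**Proof.** Put $M=2L/\beta$. We drop the superscript when only one run is involved. By (2.4),

$$Z_t>M\ \Rightarrow\ h_{t+1}=0,\qquad Z_t<-M\ \Rightarrow\ h_{t+1}=1.\tag{2.6}$$

*Step 1: coverage.* Each fractional part in (2.3) lies in $[0,2c_\alpha]$. Hence $|A_t^0|\le a_n:=c_\alpha g^*(n)+1$ for $t\le n$. By (2.6), whenever $|S_{t-1}|>M+a_n$, the next step of $S$ is towards zero. Every step has size less than one. Induction on $t\le n$ gives $|S_t|\le M+a_n+1$, which proves (i).

*Step 2: the state is bounded in $L^2$.* Consider the days $t-\lceil w_j\rceil,\dots,t$. If the minimum over these days is attained at neither endpoint, the two windows defining $\tau_j(t-1)$ and $\tau_j(t)$ have the same minimizers. Thus (R) gives

$$P\big(\tau_j(t)\ne\tau_j(t-1)\big)\le C_0/w_j.\tag{2.7}$$

For $u\le s<t$,

$$|A_t-A_s|\le2\,\#\{j:\tau_j(s)\ne\tau_j(t)\}+2(K_t-K_s).\tag{2.8}$$

Indeed, each anchor occurs in at most two fractional parts. If $K$ increases, the former last term changes by less than one. The new terms and the increase of $\lfloor c_\alpha K\rfloor$ enter with opposite signs, so together they contribute at most $K_t-K_s$.

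Suppose that $Z_t>M$. Let $t-m$ be the last earlier time at which $Z\le M$; it exists because $Z_u=0$. By (2.6), $S_t-S_{t-m}\le1-\alpha m$. The case $Z_t<-M$ is symmetric, with $1-\alpha$ in place of $\alpha$. Therefore

$$|Z_t|\le M+1+\max_{1\le m\le t-u}\big(|A_t-A_{t-m}|-\theta m\big)^+.$$

We bound the maximum by (2.8). The points $w_j$ are at least $w_1\ge4/\theta$ apart, so $2(K_t-K_{t-m})\le2+\theta m/2$. The anchors with $j\le\theta m/4$ contribute at most $\theta m/2$. An anchor with $j>\theta m/4$ contributes only on the event $E_j$ that it moves on one of the $\lfloor4j/\theta\rfloor$ days ending at $t$. Hence

$$|Z_t|\le M+3+2\sum_{j\ge1}\mathbf 1_{E_j}.$$

By (2.7), $P(E_j)\le4jC_0/(\theta w_j)\le C_0j2^{1-j}$. Minkowski's inequality yields

$$\|Z_t^u\|_2\le C_1\qquad\text{for all }t\ge u.\tag{2.9}$$

*Step 3: forgetting.* Fix $u\le0$ and $k\ge w_1$. For $t\ge k$, put $V_t=Z_t^0-Z_t^u$ and $B_t=A_t^0-A_t^u$. By (2.5), $V_t$ is an integer.

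The two runs have the same base forecast on day $t+1$. If that day is a dispute, then $V_t\ne0$, and the run with the larger state is the one without a violation. Thus $h_{t+1}^0-h_{t+1}^u=-\operatorname{sign}V_t$. Since $V_t$ is an integer, in all cases

$$|V_{t+1}|\le|V_t|-\mathbf 1\{h_{t+1}^0\ne h_{t+1}^u\}+|B_{t+1}-B_t|.$$

Summing over the evaluation period,

$$\sum_{t=k+1}^{2k}\mathbf 1\{h_t^0\ne h_t^u\}\le|V_k|+\sum_{t=k+1}^{2k}|B_t-B_{t-1}|.\tag{2.10}$$

Let $J=g^*(k)$. The terms of (2.3) with $j<J$ are common to the two runs and cancel in $B_t$. The remaining terms involve only anchors with $j\ge J$. The argument for (2.8) therefore gives

$$|B_t-B_{t-1}|\le4\sum_{j\ge J}\mathbf 1\{\tau_j(t)\ne\tau_j(t-1)\}+2(K_t^0-K_{t-1}^0)+2(K_t^u-K_{t-1}^u).$$

Because $w_{j+1}\ge2w_j$, each of $K^0$ and $K^u$ increases at most once during $(k,2k]$. Taking expectations in (2.10) and using (2.7) and (2.9), we obtain

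$$k\delta(k)\le2C_1+4+8C_0k/w_J.$$

Finally, $w_J=g(w_{J+1})>g(k)$ and $g(k)\le k/2$. This proves (ii).

*Step 4: loss.* We follow the usual analysis of online gradient descent (Zinkevich, 2003). Put $\xi_t=h_t-\alpha$. By convexity, the excess loss on day $t$ is at most $-\beta\xi_tZ_{t-1}$. Since $Z_{t-1}+\xi_t=Z_t+(A_t-A_{t-1})$,

$$-2\xi_tZ_{t-1}\le\xi_t^2+Z_{t-1}^2-Z_t^2+2|Z_t|\,|A_t-A_{t-1}|.$$

Here $\sum_{t\le n}\xi_t^2=n\alpha(1-\alpha)+(1-2\alpha)S_n$. By (2.7) and (2.8),

$$\|A_t-A_{t-1}\|_2\le7\sqrt{C_0/w_1}+2(K_t-K_{t-1}).$$

Sum over $t\le n$ and apply the Cauchy–Schwarz inequality with (2.9). Both $S_n$ and $K_n$ are $O(\log n)$, so (iii) follows. $\Box$

**Remark 2.1.** The first term in (iii) is the standard guarantee for (1.1), which is the case $A\equiv0$ of Step 4. The second term can be made arbitrarily small by increasing $w_1$.

**Remark 2.2.** Condition (R) allows dependence. Suppose that the marginal distribution function $F$ is continuous and that, for some $0<c\le C$ and all $x$,

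$$cF(x)\le P(X_t\le x\mid X_s,\ s<t)\le CF(x).$$

The minimum of $X_0,\dots,X_m$ is attained at $0$ with probability at most $\int_0^1(1-cy)^m\,dy\le1/(cm)$. It is attained at $m$ with probability at most $C\,\mathbb E\min_{0\le i<m}F(X_i)\le C/(cm)$.

### 2.2. Lower bound for mixing time series

Let $\mathsf a(d)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(X_t,t\le0)$ and $E'\in\sigma(X_t,t\ge d)$. The series is strongly mixing if $\mathsf a(d)\to0$. The next theorem needs no mixing rate, boundedness or continuity.

**Theorem 2.2.** *Let the series be strictly stationary and strongly mixing. Every rule has the following properties.*

*(i) If $\liminf_k\delta(k)=0$, then $\sup_n|S_n|=\infty$, $P$-a.s.*

*(ii) If $\delta(k)=O(1/g(k))$ for a gauge with $g(x)/x\to0$, then*

$$\limsup_{n\to\infty}\frac{n\,|\hat\alpha(\boldsymbol X_n)-\alpha|}{g^*(n)}\ge c_\alpha,\qquad P\text{-a.s.}$$

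*(iii) If $\delta(k)=O(1/k)$, then $\limsup_n|S_n|/\log n>0$, $P$-a.s.*

The idea is that a rule which forgets must repeat similar patterns of violations at unrelated dates. By (2.1), these patterns sit at different heights modulo one. Each new time scale therefore adds almost $2c_\alpha$ to the range of the count error.

**Proof.** Fix $\varepsilon\in(0,1/2)$, so that $\varepsilon<2c_\alpha$. Let $R^u(I)$ be the maximum minus the minimum of $S_t^u$ over the integers $t\in I$. Say that $r$ is *reached at length* $x$ if

$$P\big(R^0([v,v+x])\ge r\big)\ge1-\varepsilon\qquad\text{for every integer }v\ge0.$$

This property persists when $x$ increases, and $0$ is reached at every length.

*Step 1: one scale.* We find $\Lambda\ge1$, depending only on $\varepsilon$, $\alpha$ and $\mathsf a(\cdot)$, with the following property.

> $(*)$ Let $1\le\ell\le k$ be integers with $\ell\delta(k)\le1/\Lambda$. If $r$ is reached at length $\ell$, then $r+2c_\alpha-\varepsilon$ is reached at length $\Lambda k$.

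Choose $\eta\le\varepsilon/4$ with $1/\eta$ a positive integer. Let $\mathcal Y\subset\mathbb R/\mathbb Z$ consist of the multiples of $1/b$ if $\alpha=a/b$, and of the multiples of $\eta$ if $\alpha$ is irrational. Every open arc longer than $1-2c_\alpha+\eta$ meets $\mathcal Y$.

There is an integer $T$ such that, for each $y\in\mathcal Y$, any $T$ consecutive integers contain a $u$ for which $-\alpha u$ is within $\eta$ of $y$ modulo one. This follows from periodicity if $\alpha$ is rational, and from the density of its multiples otherwise. Choose integers $N$ and then $d$ so that

$$|\mathcal Y|\big[(1-\eta/2)^N+N\mathsf a(d)\big]\le\varepsilon/2,$$

and put $\Lambda=\max\{N(2+d+T),\ 4N|\mathcal Y|/\varepsilon\}$.

Fix $v\ge0$. Starting at $v$, mark off $N$ consecutive periods of $2k+d+T$ days. For each $y\in\mathcal Y$ and $i\le N$, choose $u=u(y,i)$ among the first $T$ days of period $i$, with $-\alpha u$ within $\eta$ of $y$. All the segments $(u,u+2k]$ lie in $[v,v+\Lambda k]$. For fixed $y$, they are at least $d$ days apart.

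For each pair $(y,i)$, draw $m$ uniformly from $\{0,\dots,\lfloor k/\ell\rfloor-1\}$, independently of the data and of the other draws. Put

$$I=[u+k+m\ell,\ u+k+(m+1)\ell].$$

We examine the *fresh* run, started after day $u$, on this interval. By stationarity, the law of $(R^u(I),\min_IS^u)$ is the same for all pairs, and $P(R^u(I)\ge r)\ge1/2$. Partition the circle into $1/\eta$ arcs of length $\eta$. For one of these arcs $\Gamma$, each of the events

$$F_{y,i}=\Big\{R^u(I)\ge r,\ \ \min_IS^u\in\Gamma\ (\mathrm{mod}\ 1)\Big\}$$

has probability at least $\eta/2$.

The event $F_{y,i}$ depends only on its own draw and on $X_{u+1},\dots,X_{u+2k}$. Two $[0,1]$-valued variables measurable with respect to a past and a future $d$ days apart have covariance at most $\mathsf a(d)$. Averaging over the draws and applying this bound repeatedly, we get

$$P\Big(\bigcap_{i\le N}F_{y,i}^c\Big)\le(1-\eta/2)^N+N\mathsf a(d).$$

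Hence, with probability at least $1-\varepsilon/2$, for every $y$ some $F_{y,i}$ occurs.

By (2.2) and stationarity, the runs started after days $u$ and $0$ have at most $k\delta(k)$ expected disputes in $(u+k,u+2k]$. The probability of a dispute on one of the last $\ell$ days of $I$ is therefore at most

$$\frac{k\delta(k)}{\lfloor k/\ell\rfloor}\le2\ell\delta(k)\le\frac2\Lambda.$$

With probability at least $1-\varepsilon/2$, there is no such dispute for any of the $N|\mathcal Y|$ pairs.

Suppose that both good events occur. For each $y$, select an interval $I_y$ for which $F_{y,i}$ holds. On $I_y$ the difference $S^0-S^u$ is constant, and by (2.1) it equals $-\alpha u$ modulo one. Let $\mu_y=\min_{I_y}S^0$, and let $z$ be the midpoint of $\Gamma$. Then

$$\max_{I_y}S^0\ge\mu_y+r,\qquad \operatorname{dist}(\mu_y-z-y,\mathbb Z)\le3\eta/2.$$

Thus every open arc longer than $1-2c_\alpha+4\eta$ contains some $\mu_y$ modulo one. Real numbers lying in an interval of length $s<1$ miss an open arc of length $1-s$. It follows that $\max_y\mu_y-\min_y\mu_y\ge2c_\alpha-4\eta$, and so

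$$R^0([v,v+\Lambda k])\ge\max_y\mu_y+r-\min_y\mu_y\ge r+2c_\alpha-\varepsilon.$$

This proves $(*)$.

*Step 2: proof of (i).* If $\liminf_k\delta(k)=0$, then $(*)$ can be applied any number of times. Every $r$ is then reached at some length, so $P(\sup_n|S_n|=\infty)\ge1-\varepsilon$. Let $\varepsilon\to0$.

*Step 3: counting scales.* Suppose that $\delta(k)\le C/g(k)$ with $C\ge1$; in (iii), take $g(x)=x/2$. Since $g(x)/x$ is nonincreasing,

$$g(sx)\ge sg(x),\qquad0<s\le1.\tag{2.11}$$

For large $x$, put $k=\lfloor x/\Lambda\rfloor$ and $\ell=\lfloor g(k)/(C\Lambda)\rfloor$. These satisfy the conditions of $(*)$. Moreover, (2.11) gives $\ell\ge\tilde g(x):=\lambda g(x)$, where $\lambda=1/(4C\Lambda^2)$.

Hence there is $x_1\ge w_1$ such that, for $x\ge x_1$, if $r$ is reached at length $\tilde g(x)$, then $r+2c_\alpha-\varepsilon$ is reached at length $x$. Let $\nu(x)$ be the number of applications of $\tilde g$ needed to bring $x$ below $x_1$. By induction, $(2c_\alpha-\varepsilon)\nu(x)$ is reached at length $x$. In particular,

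$$P\Big(\max_{t\le n}|S_t|\ge(c_\alpha-\varepsilon/2)\,\nu(n)\Big)\ge1-\varepsilon\qquad\text{for all }n.$$

With probability at least $1-\varepsilon$, these events occur infinitely often. Since $g^*$ is nondecreasing and unbounded,

$$P\Big(\limsup_n\frac{|S_n|}{g^*(n)}\ge(c_\alpha-\varepsilon/2)\liminf_n\frac{\nu(n)}{g^*(n)}\Big)\ge1-\varepsilon.\tag{2.12}$$

For $g(x)=x/2$, we have $\nu(n)=\log n/\log(2/\lambda)+O(1)$. So the upper limit in (iii) is positive with probability at least $1-\varepsilon$, for every $\varepsilon$. This proves (iii).

Now suppose that $g(x)/x\to0$, and write $g^{\circ m}$ for the $m$-th iterate. By (2.11) and induction, $\tilde g^{\circ m}\ge\lambda^mg^{\circ m}$. For fixed $m$ and all large $x$,

$$\tilde g^{\circ m}(x)\ge\lambda^mg^{\circ m}(x)\ge g^{\circ(m+1)}(x)\ge x_1.$$

For such $x$, and with $x'=g^{\circ(m+1)}(x)$, we have $\nu(x)\ge m+\nu(x')$ and $g^*(x)=m+1+g^*(x')$. Therefore $\nu(n)\ge\frac m{m+1}g^*(n)-O(1)$. Since $m$ is arbitrary, $\liminf_n\nu(n)/g^*(n)\ge1$. Letting $\varepsilon\to0$ in (2.12) proves (ii). $\Box$

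Theorems 2.1 and 2.2 together give the exact law.

**Corollary 2.1.** *Let the series be bounded, strictly stationary and strongly mixing, and let it satisfy (R). Let $g$ be a gauge with $g(x)/x\to0$. For any bounded rolling base forecast and any $\beta>0$, the anchored model has $\delta(k)=O(1/g(k))$ and*

$$\limsup_{n\to\infty}\frac{n\,|\hat\alpha(\boldsymbol X_n)-\alpha|}{g^*(n)}=c_\alpha,\qquad P\text{-a.s.}$$

*No rule with $\delta(k)=O(1/g(k))$ has a smaller upper limit with positive probability.*

**Remark 2.3.** Suppose that all users know a common day number, which is more than a rule is allowed to see. They can start (1.1) from the state $\operatorname{fr}(-\alpha u)$ instead of $0$. Their states then agree modulo one, and (2.10) holds with $B$ constant. On bounded data, both the count error and the total number of disputes are bounded. So the only thing that must be remembered forever is $\alpha t$ modulo one. Corollary 2.1 gives the cost of doing without it.

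### 2.3. The critical rate for independent time series

On bounded i.i.d. data with a continuous law, Theorem 2.1 with $g(x)=x/2$ gives $\delta(k)\le C/k$ and $|S_n|=O(\log n)$. Theorem 2.2(iii) shows that this order is optimal. If $C$ is made small, the logarithmic rate is lost altogether.

**Theorem 2.3.** *Let the series be i.i.d., and let $k_0\ge1/\theta$ be an integer. If a rule satisfies $\delta(k)\le10^{-7}/k$ for all $k\ge k_0$, then*

$$\liminf_{n\to\infty}\sqrt n\;\mathbb E|\hat\alpha(\boldsymbol X_n)-\alpha|\ge\frac1{48\pi\sqrt{k_0}}.$$

We use the martingale approximation of Gordin (1969) and the following inequality of Burkholder (1973, Theorem 3.1). For integrable martingale differences $\Delta_1,\dots,\Delta_N$ and $s>0$,

$$s\,P\Big(\big(\textstyle\sum_m\Delta_m^2\big)^{1/2}>s\Big)\le3\,\mathbb E\big|\textstyle\sum_m\Delta_m\big|.\tag{2.13}$$

**Proof.** Put $\varepsilon_0=10^{-7}$ and $k_i=2^ik_0$. For a function $\phi$ of $(X_0,X_{-1},\dots)$, write $\phi(t)$ for its shift to day $t$.

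*Step 1: a stationary limit.* Let $H_j=h_0^{-j}$. It is a function of the last $j$ observations, and $h_t^0=H_t(t)$. The hypothesis gives

$$\sum_{k_i<j\le2k_i}\|H_j-H_{j+d}\|_1\le\varepsilon_0\qquad\text{for all }i,d\ge0.$$

Let $\bar H_i$ be the average of $H_j$ over $k_i<j\le2k_i$. For $i'>i$, sum the last display over $1\le d\le2k_{i'}$ and divide by $k_{i'}$ to get

$$\sum_{k_i<j\le2k_i}\|H_j-\bar H_{i'}\|_1\le2\varepsilon_0.$$

Thus $(\bar H_i)$ is Cauchy in $L^1$, and the same bound holds with its limit $f$ in place of $\bar H_{i'}$.

This has two consequences. First,

$$\Big\|S_n-\sum_{t=1}^n(f(t)-\alpha)\Big\|_1=O(\log n).\tag{2.14}$$

If $\mathbb Ef\ne\alpha$, then $\mathbb E|S_n|$ grows linearly and there is nothing more to prove. So assume that $\mathbb Ef=\alpha$.

Second, for each $i$, one of the $H_j$ is a $\{0,1\}$-valued function $f_i$ of the last $2k_i$ observations with $\|f_i-f\|_1\le2\varepsilon_0/k_i$. The difference $\phi_i=f_{i+1}-f_i$ depends on the last $4k_i$ observations, and $\|\phi_i\|_1\le3\varepsilon_0/k_i$.

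*Step 2: block martingales.* The mean $\mu=\mathbb Ef_0$ satisfies $\operatorname{dist}(\mu,\mathbb Z)\ge\theta/2$. As $\ell$ runs through the integers of $[2k_0,4k_0]$, the point $\ell\mu$ makes at least one full turn of the circle, in steps of size at most $1/2$. We can therefore fix such an $\ell$ with $\cos(2\pi\ell\mu)\le0$.

Let $\mathcal F_s=\sigma(X_t,t\le s)$. For a bounded function $\phi$ of the last $w$ observations, define

$$G_s(\phi)=\sum_{t>s}\big(\mathbb E[\phi(t)\mid\mathcal F_s]-\mathbb E\phi\big),$$

$$\Delta_m(\phi)=\sum_{t=(m-1)\ell+1}^{m\ell}\big(\phi(t)-\mathbb E\phi\big)+G_{m\ell}(\phi)-G_{(m-1)\ell}(\phi).$$

The first sum has at most $w$ nonzero terms, so $\|G_s(\phi)\|_1\le2w\|\phi\|_1$. The $\Delta_m(\phi)$ are linear in $\phi$ and are stationary martingale differences for $(\mathcal F_{m\ell})$.

Put $[\phi]=\|\sin\pi\Delta_1(\phi)\|_2$. This quantity is even and subadditive in $\phi$. With $Q^2=\sum_{m\le N}\Delta_m(\phi)^2$, stationarity and (2.13) give, for every $N$,

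$$[\phi]^2\le\mathbb E\min\Big(1,\frac{\pi^2Q^2}N\Big)=\int_0^1P\Big(Q>\frac{\sqrt{Ny}}\pi\Big)dy\le\frac{6\pi}{\sqrt N}\Big\|\sum_{m=1}^N\Delta_m(\phi)\Big\|_1.\tag{2.15}$$

*Step 3: the obstruction survives all later scales.* Since $f_0$ is integer-valued,

$$\Delta_1(f_0)\equiv-\ell\mu+G_\ell(f_0)-G_0(f_0)\pmod1.$$

The two $G$ terms are independent and identically distributed, because $\ell\ge2k_0$. Hence

$$\mathbb E\cos2\pi\Delta_1(f_0)=\cos(2\pi\ell\mu)\,\big|\mathbb Ee^{2\pi\mathrm iG_0(f_0)}\big|^2\le0,$$

which means that $[f_0]^2\ge1/2$.

Next apply (2.15) to $\phi_i$ with $N=2^i$. The $G$ terms telescope, so the norm on the right is at most

$$(2N\ell+16k_i)\|\phi_i\|_1\le72\varepsilon_0.$$

Therefore $\sum_{i\ge0}[\phi_i]\le\sqrt{432\pi\varepsilon_0}\sum_{i\ge0}2^{-i/4}<0.1$. By subadditivity, $[f_i]\ge1/2$ for every $i$.

*Step 4: conclusion.* Take $i=\lceil\log_2n\rceil$ and $N=\lfloor n/\ell\rfloor$. We have

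$$\|G_s(f_i)\|_1\le\|G_s(f_0)\|_1+24\varepsilon_0i=O(\log n),\qquad n\|f_i-f\|_1\le2\varepsilon_0.$$

Together with (2.14), these bounds give $\|\sum_{m\le N}\Delta_m(f_i)-S_n\|_1=O(\log n)$. Now (2.15) for $f_i$ yields

$$\mathbb E|S_n|\ge\frac{\sqrt N}{24\pi}-O(\log n).$$

Since $\ell\le4k_0$, the theorem follows. $\Box$

**Remark 2.4.** For a continuous law, the order $\sqrt n$ is attained by issuing the true quantile, which has $\delta\equiv0$. Thus a rule that forgets at the rate in Theorem 2.3 gains nothing in order over the uncompensated true quantile. The constant $10^{-7}$ has not been optimized.

## 3. Application to VaR

### 3.1. Start-date dependence of COMM

The backtests of Tian and Yang use $\beta=0.005$ and $\alpha\in\{0.01,0.05\}$. We use these values to illustrate the theorems; no new backtest is reported.

Take two runs of (1.1) started 50 trading days apart at $\alpha=0.01$, or 10 days apart at $\alpha=0.05$. Once their base forecasts coincide, their VaR figures differ by at least $\beta/2$, or 25 basis points, on every later day. For bounded data and base forecasts, the same bound holds in the lower limit with the gain $\beta n/(n-1)$ used by Tian and Yang. Their initial pseudo-count does not affect (2.1).

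This is not peculiar to linear feedback. By Theorem 2.2(i), on a stationary strongly mixing series every rule with coverage error $O(1/n)$ has $\liminf_k\delta(k)>0$. Computing the correction on a fixed rolling window removes the dependence, since $\delta(k)=0$ once $k$ exceeds the window. On i.i.d. data, however, Theorem 2.3 then forces a mean coverage error of order at least $n^{-1/2}$.

### 3.2. Implementation of the anchored model

Consider the forgetting rate $k^{-1/2}$, so that $g(x)=\sqrt x$. Under the assumptions of Corollary 2.1, the optimal upper limit of $|S_n|/\log\log n$ is

$$0.495/\log2\approx0.714\quad\text{at }\alpha=0.01,\qquad 0.475/\log2\approx0.685\quad\text{at }\alpha=0.05.$$

For a base window of 200 days we may take $w_1=400$, and then $w_2=160{,}000$. At any realistic sample size there is a single anchor. From the end of the 400th day of a run, the forecast is

$$q_{t+1}^u=\bar q_{t+1}-\beta\Big[S_t^u-\operatorname{fr}\big(\alpha[u-\tau_1(t)]\big)\Big],$$

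where $\tau_1(t)$ is the date of the worst return in the last 400 days. Any two such runs differ by an integer multiple of $\beta$, so their forecasts can coincide. The constants in Theorem 2.1(ii)–(iii) are conservative, and we make no claim about their sharpness at the sample sizes of that study.

## 4. Conclusion

For rules driven by the data alone, the $O(1/n)$ coverage error of the compensatory model is incompatible with forgetting the start date on any stationary strongly mixing series. For bounded series of this kind satisfying (R), and for gauges with $g(x)/x\to0$, forgetting at rate $1/g(k)$ raises the optimal almost-sure upper envelope of the coverage error to exactly $c_\alpha g^*(n)/n$. Anchoring the count at recent minima attains this envelope and adds an arbitrarily small term to the usual pinball-loss guarantee.

On bounded i.i.d. data with a continuous law, the rate $1/k$ is the limit of this approach. A large constant permits coverage error $O(\log n/n)$, whereas a small one forces mean error of order at least $n^{-1/2}$. We have not determined the critical constant between these two regimes.
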